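\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LW}{\mathit{LW}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\POA}{\mathit{POA}}
\newcommand{\FPA}{\mathit{FPA}}
\newcommand{\mech}{\mathcal{M}}

\title{\bfseries No Low-Communication Mechanism Beats First-Price:\\ The Optimal Bayesian Liquid Price of Anarchy\\ for XOS Autobidders with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For autobidding agents with fractionally subadditive (XOS) valuations, budgets and return-on-investment constraints, simultaneous first-price auctions have liquid price of anarchy (POA) $P(t)$. Here $t\in[0,1]$ is the largest sensitivity to payments, and $P$ equals $2$ up to a threshold $\theta\approx0.797$ and then rises to about $2.188$. Known lower bounds for general classes of mechanisms stop at $2$, which leaves open whether another auction could remove the excess.

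We answer this question for Bayes--Nash equilibria with independent private information and constraints that hold in expectation. We allow any finite mechanism that never pays the agents and lets them opt out. It may be randomized, interactive and non-anonymous, and it may sell bundles. We prove that, with sufficiently many agents, \emph{every such mechanism whose communication is subexponential in the number of items has POA at least $P(t)-\varepsilon$}. The bound holds on instances of a normalized scale, where first-price auctions with discrete bids achieve $P(t)+\varepsilon$. First-price auctions are therefore optimal among these mechanisms for every $t$. For budget-constrained utility maximizers ($t=1$) we also prove a lower bound of $2.04$ with no restriction on communication.
\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation.}
An autobidding agent buys advertising opportunities subject to a budget and a return-on-investment (ROI) constraint. An agent of \emph{type} $t\in[0,1]$ maximizes her value minus $t$ times her payment, so value maximizers have type $0$ and utility maximizers have type $1$. Efficiency is measured by \emph{liquid welfare} \cite{DP14,ST13}, which counts each agent's value up to her budget. The \emph{price of anarchy} (POA) compares the optimal liquid welfare with that of the worst equilibrium.

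The POA of simultaneous first-price auctions (FPA) in this model is now well understood. A platform choosing an auction also needs to know how much of that loss another format would avoid. It could randomize, bundle items, set reserves adaptively, or query the agents over many rounds. We therefore ask: \emph{Does any mechanism with a reasonable amount of communication have a better liquid welfare guarantee than simultaneous first-price auctions?}

\paragraph{State of the Art.}
Deng et al.~\cite{DMMZZ24} found the constant $2.188$ as the POA of FPA for a mixture of additive value and utility maximizers. Colini-Baldeschi, Klumper, Kroll, Leonardi, Sch\"afer and Tsikiridis \cite{CKKLST25}, whose work is our starting point, treated arbitrary types, budgets and fractionally subadditive (XOS) valuations. They proved a tight bound $P(t_{\max})$ for coarse correlated equilibria, where $t_{\max}$ is the largest type. The function $P$ equals $2$ on $[0,\theta]$, with $\theta\approx0.797$, and increases to $P(1)\approx2.188$. Kroll, Sch\"afer and Tsikiridis \cite{KST26} recently obtained the lower bound $P(1)$ for FPA with budgets and uniform bidding as well.

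These lower bounds exploit the first-price rule. For general mechanisms, Caragiannis and Voudouris \cite{CV18} proved a lower bound of $2-1/n$ for $n$ budget-constrained users of a divisible resource, and Voudouris \cite{V20} adapted it to item auctions. Lower bounds of $2$ are also known for broad classes of randomized per-item auctions with many value maximizers \cite{M22,LMP23}. We know of no mechanism-independent bound above $2$ for XOS valuations.

Without budgets, the standard route to such bounds is Roughgarden's theorem \cite{R14}, which turns communication lower bounds for welfare maximization into POA lower bounds. A direct application cannot even reach $2$ here. Capped XOS functions are XOS \cite{ST13}, so liquid welfare can be approximated within $e/(e-1)\approx1.582$ with polynomial communication \cite{F09}.

\paragraph{Our Contributions.}
We use the agent model of \cite{CKKLST25}, in which budget and ROI constraints hold in expectation. Valuations and budgets are private and independent across agents, and we study exact Bayes--Nash equilibria. A mechanism is any finite protocol with nonnegative payments and an option not to participate. Since such a protocol cannot handle all scales of money, we normalize values to be at most $1$ and the optimum to be at least $1/2$. Our lower bounds are for sufficiently many agents and items.

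\begin{enumerate}
\item For every type $t$ and every $\varepsilon>0$, a mechanism for $m$ items and XOS valuations needs $2^{\Omega(m)}$ bits of communication to have POA below $P(t)-\varepsilon$ (Theorem~\ref{thm:main}). This holds even if all agents are known to have type $t$.
\item For $t=1$, every mechanism has POA at least $2.04$, however much it communicates (Theorem~\ref{thm:unbounded}).
\end{enumerate}

We also verify that the upper bound of \cite{CKKLST25} carries over to Bayes--Nash equilibria and discrete bids (Theorem~\ref{thm:upper}). This is an adaptation of known arguments, included so that both bounds are proved in the same model.

\begin{table}[t]
\centering\small
\begin{tabular}{llccl}
\toprule
Largest type & Communication & Every mechanism & FPA & Statements\\
\midrule
$t\le\theta$ & unrestricted & $\ge2$ & $\le2$ & Thms.~\ref{thm:main}, \ref{thm:upper}\\
$t>\theta$ & $2^{o(m)}$ & $\ge P(t)$ & $\le P(t)$ & Thms.~\ref{thm:main}, \ref{thm:upper}\\
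$t=1$ & unrestricted & $\ge2.04$ & $\le P(1)$ & Thms.~\ref{thm:unbounded}, \ref{thm:upper}\\
\bottomrule
\end{tabular}
\caption{Bayesian liquid POA for XOS valuations and budgets, up to an arbitrarily small $\varepsilon$. The first row is the counterpart in our model of the bound of \cite{CV18}.}
\label{tab}
\end{table}

\paragraph{Overview and Significance of Our Results.}
Table~\ref{tab} summarizes the bounds. The curve $P$, including its threshold, is the best guarantee available to any mechanism with subexponential communication (Corollary~\ref{cor:opt}). The proof derives this curve without reference to bids. If random bundles have total size $z$, measured as a multiple of the supply, they cover a $1-e^{-z}$ fraction of the items. For $t\ge\theta$ we have
\[
P(t)=\frac{z}{1-e^{-z}}\qquad\text{at the load $z$ satisfying}\qquad z=t+1-e^{-z}.
\]
Private budgets and limited communication thus combine to give a barrier above both $2$ and $e/(e-1)$.

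Our lower bounds concern worst equilibria, and they use private information, budgets in expectation and non-additive valuations. We make no claim for complete information, ex post budgets or submodular valuations. The exact optimum with unrestricted communication remains open for $t>\theta$.

\paragraph{Our Techniques.}
We start from many groups of budget-free agents, each of which could obtain welfare about $1$ if it had all the items. Every agent gets a fraction $a$ of her full value from any nonempty bundle. We call this her \emph{floor}. In equilibrium, some group receives little more than its floors, which total $a$. Following an idea of \cite{CV18}, we give every other agent very high values and a budget equal to her expected payment. The equilibrium survives, and each of these agents now reaches her budget with a single item. If the revenue is $R$, the POA is at least about $(1+R)/(a+R)$. The trivial estimate $R\lesssim1$ for $a\approx0$ gives $2$. To go further, we must limit the revenue of \emph{every} mechanism.

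First, the mechanism must be unable to charge for the floors. It controls all items, so it could otherwise sell only large bundles at their full value. We draw the size of each agent's demand from an equal-revenue distribution over many scales. A large agent can then collect her floor by imitating a much smaller one. This turns the floor into an information rent for nearly everyone who is served.

Second, the mechanism must be unable to pack bundles well, although each group admits a perfect packing. Each agent accepts a sparse random collection of partitions of the items. A group has a partition in common, but with little communication not even two agents can find a shared one. The bundles they use therefore overlap like random sets. Serving load $z$ creates value at most $1-e^{-z}$ and leaves rent $az$, so
\[
tR\ \lesssim\ \max_{z\ge0}\,(1-e^{-z}-az)=1-a+a\ln a .
\]
For $t>\theta$, optimizing over $a$ gives exactly $P(t)$. With unrestricted communication the packing can be found, so we make the floors private as well. The resulting virtual costs cancel the revenue gained from packing.

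\paragraph{Further Related Work.}
Random partitions underlie the $e/(e-1)$ communication lower bound for XOS welfare of Dobzinski, Nisan and Schapira \cite{DNS10}. Christodoulou et al.~\cite{CKST16} proved a POA lower bound of $e/(e-1)$ for a class of simultaneous auctions without budgets. Lower bounds for disjointness under product distributions go back to \cite{BFS86}, and the problem of finding common elements is studied in \cite{BFM18,OR23,WYZ23}. Lemma~\ref{lem:collision} is a bound of this known kind, for which we give a short proof. Our paced profiles use the Lagrangian view of autobidding \cite{ABM19}. The floor acts like an entry cost in auctions with endogenous entry \cite{LS94}, and Section~\ref{sec:unbounded} uses Myerson's virtual value argument \cite{M81}.

\section{Preliminaries}

\paragraph{Agents and Priors.}
There are $n$ agents and a set $M$ of $m$ items. We write $\mu(S)=|S|/m$ for $S\subseteq M$. A valuation is \emph{XOS} if it is a maximum of nonnegative additive functions. A \emph{campaign} $(v,t,B)$ consists of an XOS valuation $v$, a type $t\in[0,1]$ and a budget $B\in(0,\infty]$. In a \emph{prior}, each agent $i$ privately observes a \emph{signal} $\xi_i$, which determines her campaign. Signals are independent and take finitely many values, each with positive probability. Different signals may determine the same campaign.

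\paragraph{Mechanisms.}
A \emph{mechanism with communication $c$} draws a private random seed from a finite set and runs for at most $c$ rounds. In each round it selects an agent, sends her a message from a finite set, and receives one bit from her. It then outputs disjoint bundles $S_1,\dots,S_n$ and nonnegative payments. All its choices are arbitrary functions of the seed and the bits received so far.

A \emph{plan} specifies an agent's answers as a function of the messages she has received. We require that each agent has an \emph{opt-out} plan, under which she always pays zero. This definition covers sealed-bid auctions, ascending auctions and demand-query mechanisms with discrete bids and prices. For $1/\delta\in\mathbb N$, let $\FPA_\delta$ denote simultaneous first-price auctions with bids in $\{0,\delta,2\delta,\dots,1\}$ and any tie-breaking rule. Its communication is $nm\lceil\log_2(1+1/\delta)\rceil$.

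\paragraph{Equilibria.}
A strategy assigns a mixed plan to each signal. Given a strategy profile and a signal $\xi$ of agent $i$, let $V(\xi)$ and $p(\xi)$ be her expected value and payment conditional on $\xi$. Let $y(\xi)$ be the conditional probability that $S_i\ne\emptyset$. The revenue is $\Rev=\sum_i\E[p(\xi_i)]$.

A mixed plan is \emph{feasible} for the campaign $(v,t,B)$ if it satisfies the ROI constraint $p\le V$ and the budget constraint $p\le B$. It is a \emph{best response} if it is feasible and maximizes the gain $V-tp$ among feasible mixed plans. In a \emph{Bayes--Nash equilibrium}, every signal plays a best response. For deterministic signals, this is the notion of mixed Nash equilibrium in \cite{CKKLST25}.

\paragraph{Liquid Price of Anarchy.}
Let
\[
\LW=\sum_i\E\big[\min\{V(\xi_i),B_i\}\big],\qquad
\OPT=\E\Big[\max_{(S_1,\dots,S_n)}\sum_i\min\{v_i(S_i),B_i\}\Big],
\]
where the maximum is over allocations. A prior is \emph{normalized} if $v_i(M)\le1$ always and $\OPT\ge1/2$. For a nonempty closed set $T\subseteq[0,1]$, let $\POA_T(\mech)$ be the supremum of $\OPT/\LW$ over normalized priors with types in $T$ and their equilibria in $\mech$. We write $\POA_t$ when $T=\{t\}$. Restricting to normalized priors only strengthens a lower bound.

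\paragraph{The Function $P$.}
For $t\in(0,1]$, let $a(t)$ be the unique $a\in(0,1)$ with
\begin{equation}\label{eq:a}
a-1-\ln a=t .
\end{equation}
In terms of the Lambert function, $a(t)=-W_0(-e^{-t-1})$. The ratio $t/(1-a)=-\ln a/(1-a)-1$ increases with $t$, and it equals $1$ at a point $\theta\approx0.797$. The function of \cite{CKKLST25} is
\[
P(t)=2\quad\text{for }t\le\theta,\qquad P(t)=1+\frac{t}{1-a(t)}\quad\text{for }t\ge\theta .
\]
Define $h(a)=\int_a^1(1-a/u)\,du=1-a+a\ln a$. For $a=a(t)$, equation \eqref{eq:a} gives $h(a)=(1-a)^2-at$. Hence
\begin{equation}\label{eq:identity}
\frac{1+h(a)/t}{a+h(a)/t}=\frac{(1-a)^2+t(1-a)}{(1-a)^2}=P(t)\qquad\text{for }t\ge\theta .
\end{equation}

\section{A Framework for Mechanism-Independent Lower Bounds}

Fix a mechanism $\mech$ and a type $t$. In this section we reduce lower bounds on $\POA_t(\mech)$ to upper bounds on revenue. We begin with a \emph{base prior}, in which signals determine only valuations, and attach campaigns to the signals afterwards.

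\subsection{Paced Profiles}

The following notion lets us avoid assuming that the constrained game has an equilibrium.

\begin{definition}
A strategy profile for a base prior is \emph{$t$-paced} if every signal $\xi$ has a multiplier $s(\xi)\in[t,1]$ such that
\begin{enumerate}
\item[(P1)] its mixed plan maximizes $V-s(\xi)p$ among all mixed plans, and
\item[(P2)] $p(\xi)\le V(\xi)$, with equality if $s(\xi)>t$.
\end{enumerate}
We write $U(\xi)=V(\xi)-s(\xi)p(\xi)$, which is nonnegative by (P2).
\end{definition}

For $t=1$, paced profiles are the ordinary Bayes--Nash equilibria of budget-free utility maximizers.

\begin{lemma}\label{lem:exist}
Every base prior has a $t$-paced profile.
\end{lemma}
\begin{proof}
Form a finite game with two players for each signal of each agent. The first chooses a plan and has payoff $V-sp$. The second chooses $s\in\{t,1\}$ and has payoff $s(p-V)$. Take a mixed Nash equilibrium, and let $s(\xi)$ be the mean of the second player's choice. Then (P1) holds. If $p>V$, then $s(\xi)=1$, and opting out is strictly better for the first player. Thus $p\le V$. If $p<V$, then $s(\xi)=t$.
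\end{proof}

The next lemma lists campaigns that are consistent with the behavior in a paced profile. Part (c) adapts the budget-setting argument of \cite{CV18}.

\begin{lemma}\label{lem:campaigns}
Consider a signal with valuation $v$ and quantities $V,p,s$ in a $t$-paced profile. Its mixed plan is a best response for each of the following campaigns:
\begin{enumerate}
\item[(a)] $(v,t,\infty)$, if $s=t$ or $s<1$;
\item[(b)] $(\eta v,t,\infty)$ for any $\eta\in(0,1)$, if $s=1$ and $V=0$;
\item[(c)] $(Hv,t,p)$ for any $H\ge1$, if $p>0$;
\item[(d)] $(0,t,\infty)$, if $p=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case feasibility follows from (P2). Consider a feasible deviation. Let $p'$ be its expected payment and $V'$ its expected value under $v$.

(a) If $s=t$, apply (P1). If $t<s<1$, then $V=p$ and $V'\ge p'$, so
\begin{align*}
(1-s)(V'-tp')&=(1-t)(V'-sp')-(s-t)(V'-p')\\
&\le(1-t)(V-sp)=(1-s)(V-tp).
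\end{align*}

(b) Here $p=0$, so (P1) gives $V'\le p'$. Feasibility gives $p'\le\eta V'$. Hence $V'=p'=0$.

(c) Since $p'\le p$ and $Hs\ge t$,
\[
HV'-tp'=H(V'-sp')+(Hs-t)p'\le H(V-sp)+(Hs-t)p=HV-tp .
\]

(d) The plan has gain zero, and no plan has positive gain.
\end{proof}

\subsection{Layered Priors}

For an integer $L\ge10$, set
\[
D=L^3,\qquad K=D^D,\qquad k=\frac1D\sum_{d=1}^DD^d,\qquad n=Lk .
\]
The agents form $L$ groups of $k$ agents each. These parameters do not depend on $m$.

We call labelings $f_1,\dots,f_Q\colon M\to[K]$ \emph{spread} if, for all $r\le n$, all distinct indices $\ell_1,\dots,\ell_r\in[Q]$ and all $I_1,\dots,I_r\subseteq[K]$,
\begin{equation}\label{eq:spread}
\mu\Big(\bigcup_{g=1}^rf_{\ell_g}^{-1}(I_g)\Big)\le1-\prod_{g=1}^r\Big(1-\frac{|I_g|}K\Big)+\frac1K .
\end{equation}

\begin{lemma}\label{lem:spread}
Spread labelings exist whenever $m\ge nK^2\ln(2^{K+1}Q)$.
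\end{lemma}
\begin{proof}
Choose all labels independently and uniformly. By Hoeffding's inequality, each instance of \eqref{eq:spread} fails with probability at most $e^{-2m/K^2}$. There are at most $(2^{K+1}Q)^n$ instances, so a union bound applies.
\end{proof}

\begin{definition}
Fix spread labelings. A \emph{layered prior} is a base prior in which each signal $(\sigma,\alpha,X)$ has three independent components:
\begin{itemize}
\item a \emph{size} $\sigma$, equal to $D^{-d}$ with probability $D^d/(kD)$ for $d\in[D]$;
\item a \emph{floor} $\alpha\in[L^{-2},1]$, whose distribution is common to all agents and has mean $\bar\alpha$;
\item a set of indices $X\subseteq[Q]$.
\end{itemize}
We require that, for each group, the sets $X$ of its members have a common element with probability at least $1-1/L$. The valuation of the signal is
\begin{equation}\label{eq:valuation}
v(S)=\max\Big\{\alpha\sigma\,\one[S\ne\emptyset],\ \max_{\ell\in X,\ I\subseteq[K],\ |I|\le\sigma K}\mu\big(S\cap f_\ell^{-1}(I)\big)\Big\},
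\end{equation}
where an empty maximum is zero.
\end{definition}

The first term in \eqref{eq:valuation} is a maximum of additive functions supported on single items, so $v$ is XOS. The number $\sigma K$ is a positive integer, and \eqref{eq:spread} with $r=1$ gives $v(M)\le2\sigma$. Every scale contributes equally to the expected size:
\begin{equation}\label{eq:equal}
\E\big[\sigma\,\one[\sigma=D^{-d}]\big]=\frac1{kD}\qquad\text{for all }d\in[D].
\end{equation}
In particular, the total size of a group has mean $1$. Its variance is at most $1/D$, because $\sigma\le1/D$.

In a given outcome, agent $i$ is \emph{active} if $v_i(S_i)>\alpha_i\sigma_i$. An active agent has value at most $\mu(S_i)$, and an inactive agent has value $\alpha_i\sigma_i\one[S_i\ne\emptyset]$. Every strategy profile therefore satisfies
\begin{equation}\label{eq:total}
\sum_i\E[V(\xi_i)]\le1+L\bar\alpha .
\end{equation}

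We now show that the mechanism cannot charge for the floors.

\begin{lemma}[Rent Lemma]\label{lem:rent}
Consider a $t$-paced profile for a layered prior.
\begin{enumerate}
\item[(i)] If $\xi,\xi'$ are signals of the same agent, $\xi'$ has smaller size, and $y(\xi')>0$, then $U(\xi)>0$.
\item[(ii)] There are numbers $Y_i(\sigma)$ and $\beta_i(\sigma)$, with $\sum_i\E[\sigma_i\beta_i(\sigma_i)]\le1/L$, such that every signal $\xi=(\sigma,\alpha,X)$ of agent $i$ satisfies
\[
y(\xi)\le Y_i(\sigma)\qquad\text{and}\qquad U(\xi)\ge\sigma\big(\alpha Y_i(\sigma)-\beta_i(\sigma)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi=(\sigma,\alpha,X)$ use the mixed plan of a signal $\xi'$ of size $\sigma'\le\sigma/D$. By independence, her bundle and payment are distributed as those of $\xi'$. Her expected value is at least $\alpha\sigma y(\xi')$, and her expected payment is $p(\xi')\le V(\xi')\le2\sigma'y(\xi')$. As $s(\xi)\le1$, property (P1) gives
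\begin{equation}\label{eq:imitate}
U(\xi)\ge\sigma(\alpha-2/D)\,y(\xi').
\end{equation}
Since $\alpha\ge L^{-2}>2/D$, this proves (i).

For (ii), let $Y_i(\sigma)$ be the largest value of $y$ among signals of agent $i$ of size at most $\sigma$, with $Y_i(D^{-D-1})=0$. Put
\[
\beta_i(\sigma)=Y_i(\sigma)-Y_i(\sigma/D)+2/D .
\]
By \eqref{eq:imitate} and $U\ge0$,
\[
U(\xi)\ge\sigma(\alpha-2/D)Y_i(\sigma/D)\ge\sigma\big(\alpha Y_i(\sigma)-\beta_i(\sigma)\big).
\]
The sum of $\beta_i$ over the $D$ sizes telescopes and is at most $3$. By \eqref{eq:equal}, we get $\sum_i\E[\sigma_i\beta_i(\sigma_i)]\le3n/(kD)=3/L^2\le1/L$.
\end{proof}

\subsection{Reduction Theorem}

\begin{theorem}[Reduction Theorem]\label{thm:reduction}
Consider a layered prior with $m\ge nL$ and $\bar\alpha\le1-6/L$. If $\mech$ has a $t$-paced profile with $\Rev\le R$, then
\[
\POA_t(\mech)\ge\frac{1-5/L+R}{\bar\alpha+1/L+R}.
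\]
\end{theorem}
\begin{proof}
By \eqref{eq:total}, some group $G$ has $\sum_{i\in G}\E[V(\xi_i)]\le\bar\alpha+1/L$.

Call a signal \emph{exceptional} if $s=1>t$ and $V>0$. Such a signal has $y>0$, and it has $U=0$ by (P2). By Lemma~\ref{lem:rent}(i), all exceptional signals of one agent have the same size. By \eqref{eq:equal}, the expected total size of the members of $G$ with exceptional signals is thus at most $1/D$. Call the non-exceptional signals of members of $G$ \emph{regular}.

\emph{The new prior.} Keep the signals, their distribution and the strategy profile. Attach campaigns using Lemma~\ref{lem:campaigns}. A regular signal receives campaign (a) if it applies. Otherwise it has $s=1$ and $V=0$, and it receives campaign (b) with $\eta=1-1/L$. Every other signal, inside or outside $G$, receives campaign (c) with $H=2L^2$ if $p>0$, and campaign (d) if $p=0$.

All types equal $t$, and all values are at most $2H/D=4/L\le1$. No agent's distribution of plans has changed, so the profile is a Bayes--Nash equilibrium of the new prior. Let $R'\le R$ be the expected total payment of the non-regular signals. Each of them contributes at most its payment to the liquid welfare. Hence
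\begin{equation}\label{eq:lw}
\LW\le\bar\alpha+1/L+R'.
\end{equation}

\emph{The optimum.} Let $Z$ be the total size of $G$, and let $Z'$ be the total size of the agents with regular signals. Since $\E|Z-1|\le D^{-1/2}$,
\[
\E[\min\{Z',1\}]\ge1-D^{-1/2}-1/D\ge1-2/L .
\]
Give one item to each agent whose signal is not regular. Under campaign (c), this item is worth at least $H\alpha\sigma\ge2\sigma\ge V\ge p$, which is her budget. These agents therefore contribute $R'$ in expectation. They use a fraction at most $n/m\le1/L$ of the items.

Suppose the members of $G$ have a common index $\ell$. The $K\min\{Z',1\}$ labels with the largest preimages under $f_\ell$ cover at least a $\min\{Z',1\}$ fraction of $M$. Distribute these labels among the agents with regular signals, at most $\sigma_iK$ to agent $i$. Give each of these agents the remaining items that carry her labels. Accounting for the items already used and the factor $\eta$, their total value is at least $\min\{Z',1\}-2/L$. Their budgets are infinite, and a common index exists with probability at least $1-1/L$. Thus
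\begin{equation}\label{eq:opt}
\OPT\ge1-5/L+R'.
\end{equation}
In particular, the new prior is normalized. The ratio of the bounds \eqref{eq:opt} and \eqref{eq:lw} is nonincreasing in $R'$, because $1-5/L\ge\bar\alpha+1/L$. The theorem follows from $R'\le R$.
\end{proof}

A lower bound for $n=Lk$ agents extends to any larger number. Give the additional agents the zero valuation and let them opt out, which is a best response. Simulating them yields a mechanism for $Lk$ agents with no more communication.

\section{Optimal Liquid Welfare Guarantees with Bounded Communication}

\begin{theorem}\label{thm:main}
For every $t\in[0,1]$ and $\varepsilon>0$ there are $n_0$, $m_0$ and $\gamma>0$ with the following property. Every mechanism $\mech$ for $n\ge n_0$ agents and $m\ge m_0$ items with communication at most $2^{\gamma m}$ satisfies
\[
\POA_t(\mech)\ge P(t)-\varepsilon .
\]
For $t\le\theta$, the bound on communication is not needed.
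\end{theorem}

\subsection{Coverage and Common Indices}

The proof uses two lemmas. The first bounds the value covered by independent bundles. For $a\in(0,1)$ and $x,z\in[0,1]$, define
\[
\psi_a(x)=\min\Big\{1,\frac a{1-x}\Big\},\qquad C_a(z)=\int_0^z\psi_a(x)\,dx,
\]
with $\psi_a(1)=1$.

\begin{lemma}\label{lem:coverage}
For all $z_1,\dots,z_r\in[0,1]$,
\[
1-\prod_{g=1}^r(1-z_g)\le h(a)+\sum_{g=1}^rC_a(z_g).
\]
\end{lemma}
\begin{proof}
Let $u_0=1$ and $u_g=u_{g-1}(1-z_g)$. Using $u_{g-1}\le1$ and then substituting $u=u_{g-1}(1-x)$, we obtain
\[
u_{g-1}-u_g-C_a(z_g)\le\int_0^{z_g}\Big(u_{g-1}-\frac a{1-x}\Big)_+dx=\int_{u_g}^{u_{g-1}}\Big(1-\frac au\Big)_+du .
\]
Both integrals vanish if $u_{g-1}=0$. Sum over $g$ and use $\int_0^1(1-a/u)_+\,du=h(a)$.
\end{proof}

The second lemma shows that two agents cannot find a shared index. Its bound does not depend on $Q$, so it applies even when shared indices are abundant.

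\begin{lemma}\label{lem:collision}
Suppose that several parties hold independent inputs from finite sets. The input of party $i$ determines a set $X_i\subseteq[Q]$ that contains each index independently with probability $q<1/8$. The parties write a transcript $\Pi$ of $c$ bits. The earlier bits determine the writer of each bit, and together with the writer's input they determine its value. Then, for $i\ne i'$, the probability that some index $\ell$ satisfies $\Pr[\ell\in X_i\cap X_{i'}\mid\Pi]=1$ is at most $12qc$.
\end{lemma}
\begin{proof}
The inputs consistent with a prefix of $\Pi$ form a product set. The inputs therefore remain independent given the prefix, and each bit changes the conditional distribution of its writer's input only.

Fix $\ell$. Let $x_r$ and $x_r'$ be the probabilities of $\ell\in X_i$ and of $\ell\in X_{i'}$ given the first $r$ bits. Both sequences are martingales starting at $q$. Let $\mathcal E$ be the event that one of them ever exceeds $8q$. Let $\tau$ be the first time this happens, with $\tau=c$ outside $\mathcal E$. On $\mathcal E$, exactly one of $x_\tau,x'_\tau$ exceeds $8q$, since at most one martingale moves in each step.

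The function $\mathrm{kl}(x)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}$ is convex and nonnegative. For $x>8q$ it satisfies $\mathrm{kl}(x)\ge x\ln(x/q)-x\ge x$. By conditional independence and optional stopping,
\begin{align*}
\Pr[\mathcal E,\ \ell\in X_i\cap X_{i'}]=\E[\one_{\mathcal E}\,x_\tau x'_\tau]
&\le8q\,\E[\mathrm{kl}(x_\tau)+\mathrm{kl}(x'_\tau)]\\
&\le8q\,\E[\mathrm{kl}(x_c)+\mathrm{kl}(x'_c)].
\end{align*}
The event on the left occurs almost surely whenever $\Pr[\ell\in X_i\cap X_{i'}\mid\Pi]=1$.

Finally, $\E[\mathrm{kl}(x_c)]$ is the mutual information between $\one[\ell\in X_i]$ and $\Pi$. These indicators are independent over $\ell$, so their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$, which is at most $c\ln2$. The same holds for $i'$. A union bound over $\ell$ gives $16qc\ln2\le12qc$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
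We choose $L$ large in terms of $t$ and $\varepsilon$, set $n_0=Lk$, and then take $m$ large in terms of $L$. As noted above, we may assume $n=n_0$.

\medskip\noindent\textbf{Case 1:} $t\le\theta$.
Use the layered prior with $Q=1$, $X=\{1\}$ and $\alpha=L^{-2}$. It has a paced profile by Lemma~\ref{lem:exist}. By (P2) and \eqref{eq:total}, this profile has $\Rev\le1+1/L$. The bound of Theorem~\ref{thm:reduction} tends to $2=P(t)$ as $L\to\infty$.

\medskip\noindent\textbf{Case 2:} $t>\theta$.
Let $a=a(t)$, and take $L$ with $L^{-2}\le a\le1-6/L$. Set
\[
\gamma=\frac1{2nkK^2},\qquad q=2^{-2\gamma m},\qquad Q=\lceil Lq^{-k}\rceil .
\]
Then $nK^2\ln(2^{K+1}Q)\le m\ln2+O_L(1)$, so Lemma~\ref{lem:spread} provides spread labelings for large $m$. Let every floor equal $a$, and let $X$ contain each index independently with probability $q$. A group has no common index with probability $(1-q^k)^Q\le e^{-L}\le1/L$. This is therefore a layered prior. Fix a $t$-paced profile for it.

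Since $tp\le sp=V-U$, Lemma~\ref{lem:rent}(ii) gives
\begin{equation}\label{eq:surplus}
t\cdot\Rev\le\sum_i\E\big[V(\xi_i)-a\sigma_iy(\xi_i)\big]+\frac1L
=\E\Big[\sum_{i\text{ active}}\big(v_i(S_i)-a\sigma_i\big)\Big]+\frac1L .
\end{equation}

Each active agent has an index $\ell_i\in X_i$ and a label set $I_i$ with $|I_i|\le\sigma_iK$ and $v_i(S_i)=\mu(S_i\cap f_{\ell_i}^{-1}(I_i))$. Choose them by a fixed rule from her signal and her bundle. We say that there is a \emph{collision} if two active agents choose the same index.

To bound the probability of a collision, fix the seed of the mechanism, and regard an agent's signal and realized plan as her input. Pad the agents' answers with zeros to exactly $\lfloor2^{\gamma m}\rfloor$ bits. These bits determine the allocation. For the analysis only, let every agent then announce $\ell_i$, or announce that she is inactive. The result is a transcript as in Lemma~\ref{lem:collision}, of length
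\[
c\le2^{\gamma m}+n\lceil\log_2(Q+1)\rceil=2^{\gamma m}+O_L(m).
\]
If two agents announce the same index, then given the transcript it certainly lies in both of their sets. Summing over pairs and averaging over the seed, a collision has probability at most $6n^2qc$. This is at most $1/L$ for large $m$.

Suppose there is no collision, and put $a'=a(1-1/D)$. The bundles are disjoint, so \eqref{eq:spread} and Lemma~\ref{lem:coverage} give
\[
\sum_{i\text{ active}}v_i(S_i)\le1-\prod_{i\text{ active}}(1-\sigma_i)+\frac1K\le h(a')+\sum_{i\text{ active}}C_{a'}(\sigma_i)+\frac1K .
\]
As $\sigma_i\le1/D$, we have $C_{a'}(\sigma_i)\le a\sigma_i$. The sum over active agents in \eqref{eq:surplus} is thus at most $h(a')+1/K$ without a collision. It is always at most $1$. Consequently,
\[
\Rev\le\frac{h(a')+3/L}{t}.
\]
Apply Theorem~\ref{thm:reduction} with this value of $R$. As $L\to\infty$, its bound tends to $(1+h(a)/t)/(a+h(a)/t)$, which is $P(t)$ by \eqref{eq:identity}.
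\end{proof}

\subsection{The Matching Upper Bound}

The following proof combines the type-dependent deviations of \cite{CKKLST25} with the standard device of sampling the other agents' signals, as in \cite{ST13}. We use the fact that $\min\{v,B\}$ is XOS whenever $v$ is XOS \cite{ST13}.

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1]$ and $\delta\le\varepsilon/(10m)$. Then $\POA_T(\FPA_\delta)\le P(\max T)+\varepsilon$ for every type set $T$.
\end{theorem}
\begin{proof}
Put $\bar t=\max\{\max T,\theta\}$, $a=a(\bar t)$ and $\rho=P(\max T)=1+\bar t/(1-a)\ge2$. Let $\kappa=(\rho-1)/\rho$. By \eqref{eq:a}, $\kappa=\bar t/\ln(1/a)$.

Fix a normalized prior and an equilibrium. Let $\pi_j$ be the expected highest bid on item $j$, so that $\sum_j\pi_j=\Rev$. Fix also an optimal allocation for each signal profile.

Consider a signal $\xi$ of agent $i$ with campaign $(v,t,B)$. She samples fresh signals for the other agents and computes her bundle $O$ in the resulting optimal allocation. Since $\min\{v,B\}$ is XOS, there are weights $w_j\ge0$, vanishing outside $O$, such that
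\[
\sum_{j\in S}w_j\le\min\{v(S),B\}\quad\text{for all }S,\qquad\text{with equality for }S=O .
\]
Any deviation that bids at most $w_j$ on each item $j$ is feasible. We claim that
\begin{equation}\label{eq:smooth}
\rho\min\{V(\xi),B\}-(\rho-1)p(\xi)\ \ge\ \E\Big[\sum_{j\in O}\big(w_j-(\rho-1)(\pi_j+\delta)\big)\Big],
\end{equation}
where the expectation is over her sample.

If $V>B$, the left side is at least $B\ge\sum_jw_j$, and the claim holds. Assume now that $V\le B$. In each case below she chooses $z_j\in[0,w_j]$ and bids $z_j$ rounded down to the grid. She wins $j$ whenever $z_j>b_j+\delta$, where $b_j$ is the highest competing bid. Her gain is thus at least $\sum_{j\in O}(w_j-tz_j)\one[z_j>b_j+\delta]$. Note that $b_j$ is independent of her signal and sample, and $\E[b_j]\le\pi_j$.

\medskip\noindent\textbf{Case 1:} $t\ge\kappa$.
For $w_j>0$, draw $z_j$ from $[0,w_j/(\rho-1)]$ with density $\kappa/(w_j-\bar tz)$. The total mass is $(\kappa/\bar t)\ln(1/a)=1$. Since $t\le\bar t$, item $j$ contributes at least $\kappa\big(w_j/(\rho-1)-b_j-\delta\big)$ in expectation over $z_j$. By the equilibrium condition, $\rho(V-tp)$ is at least the right side of \eqref{eq:smooth}. The left side is $\rho(V-\kappa p)\ge\rho(V-tp)$.

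\medskip\noindent\textbf{Case 2:} $t<\kappa$.
Take $z_j=w_j$. Item $j$ contributes at least $(1-t)(w_j-b_j-\delta)$. As $\rho-1\ge1$, the quantity $(V-tp)/(1-t)$ is at least the right side of \eqref{eq:smooth}. Since $V\ge p$ and $\rho-1\ge t/(1-t)$, the left side is
\[
V+(\rho-1)(V-p)\ge V+\frac t{1-t}(V-p)=\frac{V-tp}{1-t}.
\]

This proves \eqref{eq:smooth}. Average it over $\xi$ and sum over the agents. An agent's signal together with her sample is distributed according to the prior, and optimal bundles are disjoint. Therefore
\[
\rho\,\LW-(\rho-1)\Rev\ge\OPT-(\rho-1)(\Rev+m\delta).
\]
Using $\OPT\ge1/2$ and $\rho<2.2$, we get $\OPT/\LW\le\rho/(1-0.24\varepsilon)\le\rho+\varepsilon$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:upper} determine the optimal guarantee for every type set.

\begin{corollary}\label{cor:opt}
Consider all families $(\mech_{n,m})$ of mechanisms whose communication is $2^{o(m)}$ for each fixed $n$. For every type set $T$,
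\[
\inf_{(\mech_{n,m})}\ \sup_{n,m}\ \POA_T(\mech_{n,m})=P(\max T).
\]
Simultaneous first-price auctions come within $\varepsilon$ of this value with $O(nm\log(2m/\varepsilon))$ bits.
\end{corollary}

\section{A Barrier Above 2 with Unrestricted Communication}\label{sec:unbounded}

We now let the mechanism know a common index for every group, so that it can pack the bundles within a group perfectly. To cover most items with one group, however, it must also serve the members with high floors. If floors are private, this increases the rents of the members with low floors. We choose the floor distribution so that the cost of serving load $z$ from one group is essentially at least $C_a(z)$. Lemma~\ref{lem:coverage} then gives the same revenue bound as before, while the mean floor grows by a factor of at most about $\pi^2/6$.

\begin{theorem}\label{thm:unbounded}
There are $n_0$ and $m_0$ such that every mechanism $\mech$ for $n\ge n_0$ agents and $m\ge m_0$ items satisfies $\POA_1(\mech)\ge2.04$, regardless of its communication.
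\end{theorem}
\begin{proof}
\emph{The prior.} Let $a=1/25$, so that $h(a)<0.8313$. For an integer $J\ge3$ and a \emph{level} $j\in[J]$, define
\[
\varphi_j=\psi_a(j/J),\qquad\alpha_j=\frac{\varphi_1+\dots+\varphi_j}j .
\]
Then $a\le\alpha_1<\dots<\alpha_J\le1$. Let the floor be uniform on these $J$ numbers. Since $\psi_a$ is nondecreasing with values in $[0,1]$, we have $(\varphi_1+\dots+\varphi_j)/J\le C_a(j/J)+1/J$. Hence
\[
\bar\alpha\le\frac1J\sum_{j=1}^J\Big(\frac{C_a(j/J)}{j/J}+\frac1j\Big)
\ \xrightarrow{J\to\infty}\ \int_0^1\frac{C_a(z)}z\,dz\le a\int_0^1\frac{-\ln(1-z)}z\,dz=\frac{a\pi^2}6<0.0658 .
\]
Fix $J$ with $\bar\alpha\le0.066$. Take $L$ large, let $Q=L$, and give every member of group $g$ the set $X=\{g\}$. For large $m$ this defines a layered prior. Fix a $1$-paced profile, in which all multipliers equal $1$.

\emph{Virtual costs.} Fix an agent $i$ and a size $\sigma$, and abbreviate $Y=Y_i(\sigma)$ and $\beta=\beta_i(\sigma)$. For her signal of level $j$, write $U_j$, $p_j$ and $y_j$ for the quantities defined earlier. Let $A_j$ be her probability of being active, and let $W_j$ be the expectation of $v_i(S_i)\one[i\text{ active}]$, both conditional on this signal.

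The valuations of levels $j-1$ and $j$ agree on the empty bundle and on bundles that make level $j$ active. On other bundles they differ by at most $\sigma(\alpha_j-\alpha_{j-1})$. Letting level $j-1$ use the mixed plan of level $j$, and using $y_j\le Y$, we obtain
\[
U_{j-1}\ge U_j-\sigma(\alpha_j-\alpha_{j-1})(Y-A_j).
\]
Lemma~\ref{lem:rent} gives $U_J\ge\sigma(\alpha_JY-\beta)$. By downward induction,
\[
U_j\ge\sigma\Big(\alpha_jY-\beta+\sum_{r>j}(\alpha_r-\alpha_{r-1})A_r\Big).
\]
Substitute this into $p_j=W_j+\sigma\alpha_j(y_j-A_j)-U_j$, use $y_j\le Y$, and sum over $j$. The coefficient of $-\sigma A_j$ is $\alpha_1=\varphi_1$ for $j=1$, and $\alpha_j+(j-1)(\alpha_j-\alpha_{j-1})=\varphi_j$ for $j>1$. Thus
\[
\sum_jp_j\le\sum_j(W_j-\sigma\varphi_jA_j+\sigma\beta).
\]
In a given outcome, let $z_{gj}$ be the total size of the active agents of level $j$ in group $g$. Averaging over signals and summing over agents gives
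\begin{equation}\label{eq:virtual}
\Rev\le\E\Big[\sum_{i\text{ active}}v_i(S_i)-\sum_{g,j}\varphi_jz_{gj}\Big]+\frac1L .
\end{equation}

\emph{The revenue bound.} Put
\[
z'_{gj}=\min\{z_{gj},1/J\},\qquad z'_g=\sum_jz'_{gj}\le1,\qquad\Delta=\sum_{g,j}(z_{gj}-z'_{gj}).
\]
The total size of all agents of level $j$ in group $g$ has mean $1/J$ and variance at most $1/(JD)$. Therefore $\E[\Delta]\le LJ/\sqrt{JD}=\sqrt{J/L}$.

Split $[0,z'_g]$ into consecutive intervals of lengths $z'_{g1},\dots,z'_{gJ}$. The $j$-th interval lies in $[0,j/J]$, where $\psi_a\le\varphi_j$. This shows that $C_a(z'_g)\le\sum_j\varphi_jz_{gj}$.

The active agents of group $g$ derive their values from at most $K\min\{1,\sum_jz_{gj}\}$ labels of $f_g$. The function $1-\prod_g(1-x_g)$ is nondecreasing and $1$-Lipschitz in each coordinate on $[0,1]^L$. By \eqref{eq:spread} and Lemma~\ref{lem:coverage},
\[
\sum_{i\text{ active}}v_i(S_i)\le1-\prod_g(1-z'_g)+\Delta+\frac1K\le h(a)+\sum_{g,j}\varphi_jz_{gj}+\Delta+\frac1K .
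\]
Together with \eqref{eq:virtual}, this yields $\Rev\le h(a)+\sqrt{J/L}+2/L$, which is at most $0.832$ for large $L$. Theorem~\ref{thm:reduction} now gives
\[
\POA_1(\mech)\ge\frac{1.832-5/L}{0.898+1/L}.
\]
Since $1.832/0.898>2.04$, the claim follows for large $L$.
\end{proof}

\end{document}
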